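# Equivalence of Continuity Conditions for Piecewise Quadratic Functions on Simplicial Conic Partitions Follows from Polarisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erlandsen, Meijer, Heemels and van den Eijnden proved that five conditions for continuity of a piecewise quadratic (PWQ) function on a simplicial conic partition are equivalent. This note proves their theorem, in full generality, by one cycle of five implications. One implication uses the polarisation identity, one uses a difference of squares, and the other three are substitutions. Neither a projection lemma nor a block decomposition of the quadratic forms is needed, and the matrices whose existence the theorem asserts are given by formulas.

## I. Introduction

A piecewise linear system whose regions are cones is called a *conewise linear system*. It takes the form

$$\dot x=A_ix\quad\text{if }Cx\in\mathcal S_i,\qquad i\in\mathcal N:=\{1,\dots,N\},\tag{1}$$

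with state $x\in\mathbb R^n$, a matrix $C\in\mathbb R^{m\times n}$ of full row rank, and polyhedral cones $\mathcal S_i\subseteq\mathbb R^m$. A common Lyapunov candidate for (1) is the PWQ function

$$v(x)=x^\top P_ix\quad\text{if }Cx\in\mathcal S_i,\tag{2}$$

with symmetric matrices $P_i$ computed from linear matrix inequalities [1], [2]. To make the pieces agree on common boundaries, one can add equality constraints [3], or one can write all $P_i$ in terms of a single matrix $\Phi$, following Johansson and Rantzer [1], [4].

Erlandsen et al. [5, Theorem 1] showed that, on simplicial conic partitions, five such conditions describe the same functions. Theirs is the only proof of the full statement that we know of. It establishes four equivalences separately and has three substantial parts. First, each $P_i$ is split into blocks, and three kinds of blocks are examined to extend agreement from a common face to its linear hull. Second, $\Phi$ is assembled block by block, drawing on Ambrosino and Garone [6, Lemma 1]. Third, multipliers are obtained from a corollary of an equality version of the projection lemma [7], which is proved in [5] by a $4\times4$ block decomposition.

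The proof below starts from the function $v$ instead of the differences $P_i-P_j$. Polarising $v$ at a fixed list of vectors gives all of $\Phi$ at once. The formula does not mention a region, so there are no entries to reconcile between regions. The multipliers are then read off from $\Phi$. The extension to linear hulls needs no argument of its own, since it lies further along the cycle.

The ingredients are classical, and the contribution is the way they are combined. Evaluation at the sum of two rays is used in [5], for a block of $P_i-P_j$, and a matrix indexed by pairs of rays appears in [1], [4], [6]. Recovering a quadratic from its values at vertices and edge midpoints is the principle of the quadratic Lagrange finite element [8], of which our formula for $\Phi$ is a conic analogue. For $C=I$, the existence of $\Phi$ is the conic, degree-two counterpart of Billera's theorem that the Courant functions generate the continuous piecewise polynomials on a simplicial complex [9]; see also [10, Theorem 1.2]. None of these results is assumed here.

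Section II fixes the setting, and Section III contains the only lemma. The theorem is stated in Section IV and proved in Section V. Section VI gives two examples, and Section VII concludes.

## II. Preliminaries

The setting is that of [5].

### A. Notation

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $e_p$ for the $p$-th standard basis vector. The columns of $A_\perp$ form a basis of $\ker A$. A matrix may have no rows or no columns, and a matrix without columns has image $\{0\}$. With this convention, the cases $m=n$, $i=j$ and $\mathcal S_i\cap\mathcal S_j=\{0\}$ need no separate treatment.

### B. Cones and partitions

A *simplicial cone* in $\mathbb R^m$ consists of the nonnegative combinations of $m$ linearly independent vectors, called its *extremal rays*. A *simplicial conic partition* of $\mathcal Z\subseteq\mathbb R^m$ is a family $\{\mathcal S_i\}_{i\in\mathcal N}$ of simplicial cones with union $\mathcal Z$ and pairwise disjoint interiors. We keep the standing assumption of [5].

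**Assumption 1.** For all $i,j\in\mathcal N$, the set $\mathcal S_i\cap\mathcal S_j$ is a face of $\mathcal S_i$ and a face of $\mathcal S_j$.

Let $\bar R=[\,r_1\ \cdots\ r_r\,]$ list the extremal rays of all the cones, with one representative for each direction. The *extraction matrix* $E_i\in\mathbb R^{r\times m}$ has as its columns those $e_p$ for which $r_p$ is an extremal ray of $\mathcal S_i$. Thus $R_i:=\bar RE_i$ is nonsingular, and its columns generate $\mathcal S_i$.

The columns of $Z_{ij}$ are the extremal rays common to $\mathcal S_i$ and $\mathcal S_j$. The rows of $H_{ij}:=((Z_{ij}^\top)_\perp)^\top$ form a basis of the row vectors $h$ with $hZ_{ij}=0$.

A face of a simplicial cone is generated by some of the cone's extremal rays, and these are the extremal rays of the face. By Assumption 1, $\mathcal S_i\cap\mathcal S_j$ is therefore generated by common extremal rays, so

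$$\mathcal S_i\cap\mathcal S_j\subseteq\operatorname{im}Z_{ij}.\tag{3}$$

## III. Technical Lemma

For any function $v:\mathbb R^n\to\mathbb R$ and any matrix $G=[\,g_1\ \cdots\ g_k\,]\in\mathbb R^{n\times k}$, define $\Phi\in\mathbb S^k$ by

$$\Phi_{pq}:=\tfrac12\big(v(g_p+g_q)-v(g_p)-v(g_q)\big).\tag{4}$$

**Lemma 1.** *Suppose that $v(x)=x^\top Px$ on a convex cone $\mathcal X\subseteq\mathbb R^n$, where $P\in\mathbb S^n$. Let $F\in\mathbb R^{k\times n}$ satisfy:*

- (L1.1) $GF=I$;
- (L1.2) *$g_p\in\mathcal X$ whenever row $p$ of $F$ is nonzero.*

*Then $P=F^\top\Phi F$.*

*Proof.* The entry $\Phi_{pq}$ affects $F^\top\Phi F$ only if rows $p$ and $q$ of $F$ are both nonzero. In that case $g_p$, $g_q$ and $g_p+g_q$ lie in $\mathcal X$, so (4) gives $\Phi_{pq}=g_p^\top Pg_q$. Hence $F^\top\Phi F=F^\top(G^\top PG)F=P$. ∎

## IV. Continuity Conditions

Let $C\in\mathbb R^{m\times n}$ have full row rank, and let $V$ be any matrix with $n$ columns such that $\operatorname{im}V^\top\supseteq\ker C$. Put

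$$T:=\begin{bmatrix}C\\ C_\perp^\top\end{bmatrix},\qquad W_{ij}:=T^{-1}\begin{bmatrix}Z_{ij}&0\\0&I\end{bmatrix},\qquad F_i:=\begin{bmatrix}E_iR_i^{-1}C\\ V\end{bmatrix}.$$

The matrix $T$ is nonsingular, and the first block row of $TT^{-1}=I$ reads

$$CT^{-1}=[\,I\ \ 0\,].\tag{5}$$

**Theorem 1** (Erlandsen et al. [5]). *For a simplicial conic partition satisfying Assumption 1 and matrices $P_1,\dots,P_N\in\mathbb S^n$, the five conditions below are equivalent.*

- (T1.1) *For all $i,j\in\mathcal N$, $\;x^\top(P_i-P_j)x=0$ whenever $Cx\in\mathcal S_i\cap\mathcal S_j$.*
- (T1.2) *For all $i,j\in\mathcal N$, $\;x^\top(P_i-P_j)x=0$ whenever $Cx\in\operatorname{im}Z_{ij}$.*
- (T1.3) *For all $i,j\in\mathcal N$, $\;W_{ij}^\top(P_i-P_j)W_{ij}=0$.*
- (T1.4) *Some symmetric matrix $\Phi$ satisfies $P_i=F_i^\top\Phi F_i$ for all $i\in\mathcal N$.*
- (T1.5) *For all $i,j\in\mathcal N$, some matrix $\Gamma_{ij}$ satisfies*

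$$P_i-P_j+(H_{ij}C)^\top\Gamma_{ij}+\Gamma_{ij}^\top(H_{ij}C)=0.\tag{6}$$

Three comments precede the proof.

1. Condition (T1.1) says that (2) is single-valued. The function is then continuous on its domain, because it is continuous on each of finitely many closed sets that cover the domain.
2. As in [5], the set $\mathcal Z$ need not be convex or equal to $\mathbb R^m$, the matrix $C$ may be wide, and the rows of $V$ may be linearly dependent.
3. Assumption 1 enters only through (3), in the last implication. Example 2 shows that it cannot be dropped there.

## V. Proof of Theorem 1

We follow the cycle (T1.1) ⇒ (T1.4) ⇒ (T1.5) ⇒ (T1.3) ⇒ (T1.2) ⇒ (T1.1).

**(T1.1) ⇒ (T1.4).** By (T1.1), formula (2) defines a function $v$ on the union of the convex cones $\mathcal X_i:=\{x\mid Cx\in\mathcal S_i\}$. Set $v=0$ elsewhere. Since $\operatorname{im}C_\perp\subseteq\operatorname{im}V^\top$, there is a matrix $X$ with $XV=C_\perp^\top$. Define $\Phi$ by (4), with

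$$G:=T^{-1}\begin{bmatrix}\bar R&0\\0&X\end{bmatrix}.\tag{7}$$

Neither $v$ nor $G$ depends on $i$, so neither does $\Phi$. From $\bar RE_i=R_i$ and (5),

$$GF_i=T^{-1}\begin{bmatrix}C\\XV\end{bmatrix}=I,\qquad CG=[\,\bar R\ \ 0\,].\tag{8}$$

Suppose that row $p$ of $F_i$ is nonzero. If $p\le r$, then row $p$ of $E_i$ is nonzero, so $Cg_p=r_p\in\mathcal S_i$. If $p>r$, then $Cg_p=0\in\mathcal S_i$. Either way $g_p\in\mathcal X_i$, and Lemma 1 gives $P_i=F_i^\top\Phi F_i$.

**(T1.4) ⇒ (T1.5).** If $r_p$ is column $\ell$ of $R_i$, then $E_iR_i^{-1}r_p=E_ie_\ell=e_p$. Hence $E_iR_i^{-1}$ and $E_jR_j^{-1}$ agree on every column of $Z_{ij}$. The rows of their difference are thus combinations of the rows of $H_{ij}$. The block $V$ cancels in $F_j-F_i$, so

$$F_j-F_i=K_{ij}H_{ij}C$$

for some matrix $K_{ij}$. Take

$$\Gamma_{ij}:=\tfrac12K_{ij}^\top\Phi\,(F_j+F_i).\tag{9}$$

Then (6) follows from a difference of squares:

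$$\begin{aligned}(H_{ij}C)^\top\Gamma_{ij}+\Gamma_{ij}^\top(H_{ij}C)&=\tfrac12(F_j-F_i)^\top\Phi(F_j+F_i)+\tfrac12(F_j+F_i)^\top\Phi(F_j-F_i)\\&=F_j^\top\Phi F_j-F_i^\top\Phi F_i=P_j-P_i.\end{aligned}$$

**(T1.5) ⇒ (T1.3).** By (5), $H_{ij}CW_{ij}=H_{ij}[\,Z_{ij}\ \ 0\,]=0$. Multiply (6) by $W_{ij}^\top$ on the left and by $W_{ij}$ on the right.

**(T1.3) ⇒ (T1.2).** If $Cx=Z_{ij}u$, then $x=T^{-1}Tx=W_{ij}w$ with $w=\begin{bmatrix}u\\C_\perp^\top x\end{bmatrix}$. Hence $x^\top(P_i-P_j)x=w^\top W_{ij}^\top(P_i-P_j)W_{ij}w=0$.

**(T1.2) ⇒ (T1.1).** This is immediate from (3). ∎

*Remark.* The proof also works if $[\,C^\top\ V^\top]^\top$ is only assumed to have full column rank. Let $X$ select $n-m$ rows of $V$ that complete the rows of $C$ to a basis, and use $\begin{bmatrix}C\\XV\end{bmatrix}$ in place of $T$ in (7). Both identities in (8) still hold, and no other step uses the hypothesis on $V$. This rank condition is described in [5] as equivalent to $\operatorname{im}V^\top\supseteq\ker C$, but it is strictly weaker, as $C=[\,1\ \ 0\,]$ and $V=[\,1\ \ 1\,]$ show.

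## VI. Examples

**Example 1.** We evaluate (4) and (9) on the data of [5, Example 1]. Here $C=I$, the matrix $V$ is empty, and

$$\bar R=\begin{bmatrix}1&-1&0\\0&0&1\end{bmatrix},\quad E_1=[\,e_1\ \ e_3\,],\quad E_2=[\,e_2\ \ e_3\,],\quad P_1=I,\quad P_2=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}.$$

Thus $G=\bar R$. The values of $v$ at $r_1,r_2,r_3$ are $1,2,1$, and its values at $r_1+r_2$, $r_1+r_3$, $r_2+r_3$ are $0,2,5$. Formula (4) gives

$$\Phi=\begin{bmatrix}1&-\tfrac32&0\\-\tfrac32&2&1\\0&1&1\end{bmatrix}.$$

With $H_{12}=[\,1\ \ 0\,]$ we have $K_{12}=[\,-1\ \ {-1}\ \ 0\,]^\top$, and (9) gives $\Gamma_{12}=[\,\tfrac12\ \ {-1}\,]$. As (6) requires,

$$H_{12}^\top\Gamma_{12}+\Gamma_{12}^\top H_{12}=\begin{bmatrix}1&-1\\-1&0\end{bmatrix}=P_2-P_1.$$

**Example 2.** Let $m=n=3$ and $C=I$. Let $\mathcal S_1$ be generated by $e_1,e_2,e_3$, and $\mathcal S_2$ by $e_1,e_1+e_2,-e_3$. The interiors are disjoint, but the intersection is generated by $e_1$ and $e_1+e_2$ and is not a face of $\mathcal S_1$. The only common extremal ray is $e_1$. For $P_1=0$ and $P_2=e_2e_2^\top$, condition (T1.2) holds, whereas (T1.1) fails at $x=e_1+e_2$.

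## VII. Conclusion

The five continuity conditions of [5] lie on one short cycle of implications. Polarising the PWQ function at the columns of a common left inverse of the matrices $F_i$ gives $\Phi$, and a difference of squares turns $\Phi$ into the multipliers $\Gamma_{ij}$. The remaining conditions follow by substitution.
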